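# Counting the Hidden Grades Behind Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent censoring is often attributed to an omitted covariate with a few levels, such as tumor grade, and then corrected with a copula. We ask whether such a covariate could have produced the corrected survival curve, and how many levels it would need. For ordered levels the answer is exact: the minimum equals the number of passes of an explicit backward sweep through the observed distribution. For Clayton and Frank Copula-Graphic curves, this number grows linearly in the copula parameter, with an explicit constant that is unchanged when the ordering is dropped. As follow-up lengthens, it stays bounded for Frank and diverges for Clayton. We also show that the sharp lower bounds on the margin time and the integrated Brier score under $k$ ordered levels approach their limits at rate $1/k$, and we determine the constants.

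## 1 Introduction

A right-censored record shows the earlier of an event time $E$ and a censoring time $C$, and which of the two came first. If they are dependent, the Kaplan-Meier (KM) estimator can target the wrong curve, and metrics built on it inherit the error. Lillelund, Qi and Greiner (2026) respond by assuming a Clayton or Frank copula. They compute the Copula-Graphic (CG) curve and use it to impute *margin times* in the integrated Brier score (IBS).

Their paper contains two accounts of the dependence. In its motivating example, relapse and dropout are linked by an unrecorded tumor grade, and its benchmark creates dependence by deleting features. Its correction, however, uses copulas whose usual frailty constructions have a latent variable with infinitely many values. Tumor grade has three or four. *Could a covariate with $k$ levels produce both the observed data and the CG curve?*

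This question is invisible at a single time point, where two levels already reach the worst-case lower bound (Section 4). The number of levels restricts the curve as a whole. It therefore matters for quantities that integrate the curve, such as the margin time and the IBS.

**Contribution.** We introduce the *grade number* of a survival curve and prove that it is exactly the least number of ordered hidden levels that explains the curve. We compute its growth for both copula families, and we derive sharp lower bounds on the margin time and the IBS under $k$ grades. No parametric form or bound on effect sizes is assumed. We know of no earlier characterization of the survival curves compatible with a prescribed number $k\ge2$ of hidden levels.

## 2 Background and related work

### 2.1 Survival data

We work at the population level on an interval $[0,T]$. Observed covariates may be conditioned on throughout. Let $h_1$ and $h_0$ be the sub-densities of observed events and observed censorings, assumed continuous and positive on $[0,T]$. Define

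$$
\pi(t)=1-\int_0^t(h_0+h_1),\qquad p=\frac{h_1}{h_0+h_1},\qquad \kappa=\frac{h_1}{\pi},\qquad K(t)=e^{-\int_0^t\kappa},
$$

and assume $\pi(T)>0$. Thus $\pi$ is the fraction at risk and $K$ is the limit of the KM estimator. The ratio $\pi/K=\exp(-\int_0^t h_0/\pi)$ is strictly decreasing. Relations involving derivatives are understood almost everywhere.

For a candidate curve $S(t)=\Pr(E>t)$, write $f=-S'$. The fraction censored but still event-free is $g=S-\pi$. Where $g>0$, the event hazard $\mu$ of this group is defined by

$$
\mu g=f-h_1,\qquad\text{equivalently}\qquad g'=h_0-\mu g. \tag{2.1}
$$

The ratio $\mu/\kappa$ is the sensitivity function of Slud and Rubinstein (1983).

### 2.2 Copula-based estimation

The CG estimator is due to Zheng and Klein (1995). Rivest and Wells (2001) obtained its limit for Archimedean copulas, which we take as a definition.

**Definition 2.1.** The *CG curve* $S_\theta$ of a generator $\varphi=\varphi_\theta$ is given by

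$$
\varphi(S_\theta(t))=\int_0^t|\varphi'(\pi)|\,h_1 .
$$

For $\theta>0$, we consider the Clayton generator $u^{-\theta}-1$ and the Frank generator $-\log\{(1-e^{-\theta u})/(1-e^{-\theta})\}$.

### 2.3 Bounds and latent classes

Independence can always explain the observed data (Tsiatis, 1975), and it forces $S=K$. With no assumption, Peterson (1976) proved the sharp pointwise bounds $\pi\le S\le1-\int_0^t h_1$, and Bedford and Meilijson (1997) characterized the feasible marginal curves. Komiyama and Matsuda (2026) give sharp assumption-free bounds on the IBS. These results describe the two extremes of one hidden level and unrestricted dependence.

Between the extremes, Slud and Rubinstein (1983) examine examples of stratified populations, and Rowley et al. (2015) fit latent class regression models for informative censoring. Liu (2026) shows, for a different target, that two unrestricted classes can fill a pointwise identified set. The idea of reporting the smallest confounder that could explain a finding underlies the E-value (VanderWeele and Ding, 2017), which measures strength rather than cardinality.

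## 3 The grade number

### 3.1 Definition

**Definition 3.1.** A *$k$-level model* is a law of $(Z,E,C)$ with $Z\in\{1,\dots,k\}$, all levels having positive probability, $E,C\in(0,\infty]$, and $E\perp C\mid Z$. We require

$$
v_j(t)=\Pr(Z=j,E>t),\qquad c_j(t)=\Pr(C\le t\mid Z=j)
$$

to be absolutely continuous on $[0,T]$ and to reproduce the observed law. With $f_j=-v_j'$, this means

$$
\sum_j v_jc_j'=h_0,\qquad \sum_j(1-c_j)f_j=h_1. \tag{3.1}
$$

The model is *graded* if $f_iv_j\ge f_jv_i$ and $c_i\ge c_j$ whenever $i<j$.

In a graded model, level 1 is the worst grade. Worse grades have higher event hazards and stochastically earlier censoring. Every model satisfies

$$
S=\sum_j v_j,\qquad \pi=\sum_j(1-c_j)v_j,\qquad g=\sum_j c_jv_j,\qquad f-h_1=\sum_j c_jf_j .
$$

Call a curve $S$ *admissible* if it is absolutely continuous, $S(0)=1$, $S>\pi$ on $(0,T]$, and $\mu$ is integrable with $\mu\ge\kappa$. Both families of CG curves are admissible (Appendix A.4).

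**Definition 3.2.** Let $S$ be admissible. A *pass* from time $t$ solves, backward in time,

$$
y'=-h_0-\lambda y,\qquad x'=h_0-\lambda x,\qquad \lambda=\min\{\mu,\ h_1/y\}, \tag{3.2}
$$

with $x(t)=g(t)$, $y(t)=y_0$ and the convention $h_1/0=\infty$. It ends when $x$ reaches zero.

The first pass starts at $T$ with $y_0=\pi(T)$. Each later pass starts where the previous one ended, with $y_0=0$. The *grade number* $N(S)\in\{1,2,\dots,\infty\}$ is the number of passes needed to reach time zero.

Each pass builds one grade. Its members at risk have mass $y$, and its censored, event-free members have mass $x$. The cap $h_1/y$ prevents the grade from producing more observed events than the data contain.

We write $N^*(S)$ for the least number of levels of any model with curve $S$, graded or not.

### 3.2 Theoretical analysis

We state the results here and prove them in Appendix A. First, the sweep solves the counting problem for every $k$.

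**Theorem 3.3 (Exact count).** *Let $S$ be absolutely continuous, with $S(0)=1$ and $S>\pi$ on $(0,T]$. Then $S$ is the curve of a graded model with at most $k$ levels if and only if $S$ is admissible and $N(S)\le k$.*

For an admissible curve, the proof that $k\ge N(S)$ uses only the ordering of the event hazards. It therefore covers any omitted covariate that acts on the event through a Cox model, whatever its effect on censoring. For two levels, no ordering is needed.

**Corollary 3.4 (Binary covariate).** *Let $S$ be admissible, with $\mu$ continuous and $\mu>\kappa$ on $(0,T]$. Define $s_1$ by $\pi(s_1)/K(s_1)=S(T)/K(T)$. Then $N^*(S)\le2$ if and only if*

$$
\mu(u)\int_u^{s_1}h_0(r)\,e^{\int_u^r\mu}\,dr\le h_1(u)\qquad(0<u<s_1). \tag{3.3}
$$

Second, we count the levels behind the two copulas. Let

$$
m(p)=p^{-p/(1-p)}-p-\log(1-p).
$$

**Theorem 3.5 (Copula curves).**

*(a) Fix $T$. Put $\omega=\pi$ for Clayton and $\omega=1$ for Frank. Then*

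$$
\lim_{\theta\to\infty}\frac{N(S_\theta)}{\theta}=\lim_{\theta\to\infty}\frac{N^*(S_\theta)}{\theta}=\int_0^T\frac{h_0}{\omega\,m(p)\log(1/p)}\,dt. \tag{3.4}
$$

*(b) Suppose that $h_0,h_1$ are continuous and positive on $[0,\infty)$, with $\pi(t)\to0$ and $p(t)\to p_\infty\in(0,1)$. Fix $\theta>0$ and let $T\to\infty$. For Frank, $N(S_\theta)$ stays bounded. For Clayton,*

$$
\frac{N(S_\theta)}{\log(1/\pi(T))}\to\frac1\ell,\qquad \liminf\frac{N^*(S_\theta)}{\log(1/\pi(T))}\ge\frac qA,
$$

*where $q=1-p_\infty$, $A=p_\infty^{-1/\theta}$, and*

$$
\ell=\frac{A-1}{q}\log\frac{A}{A-p_\infty}+\log\left(1+\frac{p_\infty(A-1)}{A-p_\infty}\left[\Big(\frac{A}{p_\infty}\Big)^{1/q}-1\right]\right).
$$

Finally, we turn to evaluation. Fix $a\in[0,T)$ and a weight $b\ge0$ that is continuous on $[a,T]$ and zero before $a$. Let

$$
\Gamma_k(b)=\inf\int_0^T b\,(S-\pi),
$$

where the infimum is over all graded models with at most $k$ levels.

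A *block* on $[s,t]$ is a locally integrable hazard $\lambda$ on $[s,t)$ for which

$$
y(u)=\int_u^t h_0(r)e^{\int_u^r\lambda}dr,\qquad x(u)=\int_s^u h_0(r)e^{-\int_r^u\lambda}dr
$$

are finite and $\kappa\le\lambda\le h_1/y$. Its cost is $\int_s^t bx$. The hazard $\kappa$ is always a block, since it gives $y\le\pi$. Let $J(s,t)$ be the infimal cost, with $J(s,s)=0$, and let $J_*(s)$ be the cost of $\kappa$ on $[s,T]$.

For $\eta=p/(1-p)$, let $\beta$ be the unique root in $(1-p,1)$ of

$$
\int_0^\beta(1-c)^\eta\{\beta(1-\beta)^\eta-c(1-c)^\eta\}\,dc=0, \tag{3.5}
$$

and put

$$
M(p)=\frac{1-(1-\beta)^{\eta+1}}{(\eta+1)\beta(1-\beta)^\eta}-\log\beta .
$$

**Theorem 3.6 (Sharp bounds).** *For every $k$,*

$$
\Gamma_k(b)=\inf_{0=t_0\le\dots\le t_{k-1}\le T}\Big\{\sum_{j=1}^{k-1}J(t_{j-1},t_j)+J_*(t_{k-1})\Big\}. \tag{3.6}
$$

*As $k\to\infty$,*

$$
k\,\Gamma_k(b)\to\Xi(b):=\Big(\int_a^T\sqrt{b\,h_0/M(p)}\Big)^2 .
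$$

**Corollary 3.7.** *Over graded models with at most $k$ levels, the restricted margin time $e^{\rm margin}(a)=\mathbb E[\min(E,T)\mid E>a]$ is maximized by $S=K$, and*

$$
\inf e^{\rm margin}(a)=a+\frac1{K(a)}\Big\{\int_a^T\pi+\frac{\Xi(1)+o(1)}k\Big\}.
$$

*For a continuous predicted survival curve $\widehat S$ with $\widehat S(a)=1/2$, the oracle IBS on $[0,T]$ satisfies*

$$
T\inf\mathrm{IBS}=\int_0^T\widehat S^2+\int_0^a(1-2\widehat S)K+\int_a^T(1-2\widehat S)\pi+\frac{\Xi(1-2\widehat S)+o(1)}k .
$$

Without covariates, the lower bound of Komiyama and Matsuda (2026) consists of the first three terms with $K$ replaced by $1-\int_0^t h_1$. Ordering the grades tightens the second term, and limiting their number adds the fourth.

## 4 Examples

We take $p\equiv1/2$, matching the 50% censoring used in the synthetic study of Lillelund et al. (2026). We use the clock $h_0=h_1=1/2$, so that $\pi=1-t$ and $K=\sqrt\pi$. Grade numbers do not depend on the clock.

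**One time point.** On $[0,t]$, take the block with $y=\pi-\pi(t)$ and $\lambda=h_1/y$. Its hazard is not integrable at $t$, so $x(t)=0$. The construction in Appendix A.6 then gives a two-grade model with $S(t)=\pi(t)$. The same argument works for every observed law in Section 2.1.

**A binary covariate.** For Clayton with $\theta=1$ (Kendall's $\tau=1/3$),

$$
S=\frac{2\pi}{1+\pi},\qquad \mu=\frac{3+\pi}{2\pi(1+\pi)},\qquad R(t):=\int_0^t h_0(r)e^{\int_0^r\mu}dr=\frac{1-\pi}{2\sqrt\pi}.
$$

Condition (3.3) becomes $R(s_1)\le2/\{\sqrt\pi(3+\pi)\}$ on $(0,s_1)$, that is, $R(s_1)\le1/2$. With $\Phi=(1+\sqrt5)/2$, a binary covariate explains this curve exactly when

$$
\pi(T)\ge(\Phi-\sqrt\Phi)^2\approx0.12 .
$$

**Long follow-up.** In the tail, this curve needs one more grade each time the risk set shrinks by the factor $e^\ell=32/3$. At $\tau=1/2$, the factor is about $3.7$.

**Restricted mean.** Take $b=1$ and $T>1-1/k$. Lemma A.4 and the Cauchy-Schwarz inequality bound $\Gamma_k$ from below. Cutting at the multiples of $1/k$, with $\lambda=h_1/y$ on the first $k-1$ intervals, bounds it from above:

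$$
\frac{T^2}{2kM(1/2)}\le\Gamma_k(1)\le\frac1{6k},\qquad M(1/2)\approx3.065 .
$$

As $T\to1$, the KM restricted mean exceeds the Peterson bound by $1/6$. The largest share of this gap that three grades can remove lies between 66.6% and 67.4%.

## 5 Discussion

### 5.1 Main findings and implications

A copula correction implies a minimum amount of hidden structure, and that amount can be computed. The two copula families differ in kind. In the setting of Theorem 3.5(b), a fixed number of grades explains the Frank curve on every horizon. No finite covariate does so for the Clayton curve, however small $\theta$ is. Matching Kendall's $\tau$ does not remove this difference.

### 5.2 Limitations and future work

Our models reproduce the observed law and the event curve, but not the copula itself. The minimal models are extreme, since each grade is censored within its own time window. Theorem 3.3 excludes curves that touch $\pi$ after time zero, although Theorem 3.6 includes them. We have not determined the exact unordered count beyond two levels, the sharp upper bound on the IBS, or a sampling theory.

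### 5.3 User guide

After choosing a copula, run the sweep on its CG curve. The densities enter only as integrators, because

$$
\lambda\,dt=\frac{h_1\,dt}{\max\{y,h_1/\mu\}},\qquad \frac{h_1}{\mu}=\frac{S_\theta-\pi}{\varphi'(\pi)/\varphi'(S_\theta)-1}.
$$

If the count exceeds the number of grades of the suspected covariate, that covariate alone cannot justify the correction.

## A Theoretical properties and derivations

### A.1 The sweep

**Lemma A.1.** *A pass from $t>0$ is uniquely defined and ends at some $s\in[0,t)$. Along it, $0\le y\le\pi$, $0\le x\le g$ and $\kappa\le\lambda\le\mu$. The first pass has $y=\pi$ and ends where $\pi/K=S(T)/K(T)$. For $t<T$, the number of passes starting in $(0,t]$ is at most*

$$
1+(1-\pi(t))\,\|\mu/h_1\|_{L^\infty[0,t]}. \tag{A.1}
$$

*Proof.* The equation $y'=-h_0-\min(\mu y,h_1)$ has the integrable Lipschitz coefficient $\mu$. It therefore has a unique solution on $[0,t]$, which is positive before $t$. Since $(\pi-y)'=\lambda y-h_1\le0$, we have $y\le\pi$, and so $\lambda\ge\kappa$. Next,

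$$
(g-x)'=-\lambda(g-x)-(\mu-\lambda)g,\qquad (g-x)(t)=0. \tag{A.2}
$$

Hence $x\le g$ on $[0,t]$, and $x(0)\le0<x(t)$. As $xe^{\int\lambda}$ is strictly increasing, $x$ has exactly one zero.

In the first pass, $y=\pi$ and $\lambda=\kappa$ solve the equation. Then $x+y=S(T)K/K(T)$, which gives the stated endpoint.

If a later pass ends at $s>0$, then (A.2) forces $\mu y>h_1$ on a subset of $[s,t]$ of positive measure. Since $y\le\pi(s)-\pi(t)$ there, $\pi$ changes by at least $1/\|\mu/h_1\|_\infty$ over the pass. This gives (A.1). ∎

### A.2 Constructing the grades

We prove sufficiency in Theorem 3.3. Let $0=t_0<\dots<t_N=T$ be the endpoints of the passes. On $I_j=[t_{j-1},t_j]$, let $(x,y,\lambda)$ be the corresponding pass. Working from $j=N$ down to $j=1$, define on $I_j$:

| Level | $v_i$ | $c_i$ |
|---|---|---|
| $i<j-1$ | $0$ | $1$ |
| $i=j-1$ | $g-x$ | $1$ |
| $i=j$ | $x+y$ | $x/(x+y)$ |
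| $i>j$ | $v_i(t_j)(\pi-y)/\pi(t_j)$ | $0$ |

On $I_N$ we have $\pi-y=0$. On $I_1$, the function $g-x$ is nonnegative, nonincreasing and zero at time zero, so it vanishes. Thus no levels beyond $1,\dots,N$ are needed.

At $t_j$ with $0<j<N$, the pass on $I_j$ has $(x,y)=(g,0)$ and the pass on $I_{j+1}$ has $x=0$. It follows that all the functions are continuous. By backward induction, the levels $i>j$ have total mass $\pi-y$ on $I_j$. Hence $\sum_i v_i=S$, and every level has positive initial mass.

On $I_j$, level $j$ has hazard $\lambda$ and satisfies $v_jc_j'=h_0$. By (A.2), $f_{j-1}\ge\lambda v_{j-1}$. The levels $i>j$ share a hazard in $[0,\lambda]$, because

$$
-(\pi-y)'=h_1-\lambda y\in[0,\lambda(\pi-y)].
$$

The observed event density is $\lambda y+(h_1-\lambda y)=h_1$. So (3.1) holds and the model is graded. ∎

### A.3 No graded model uses fewer levels

In any model, expanding the sums gives

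$$
\pi f-Sh_1=\sum_{i<j}(c_i-c_j)(f_iv_j-f_jv_i). \tag{A.3}
$$

In a graded model the right side is nonnegative, so $S/K$ is nonincreasing. Where $g>0$, the left side equals $(\mu-\kappa)g\pi$, so $\mu\ge\kappa$.

Write $\lambda_j=f_j/v_j$ where $v_j>0$. If $g>0$ on $(0,T]$, then $\mu$ is integrable away from zero by (2.1). It is integrable near zero because $\mu\le\lambda_1$ there. Thus $S$ is admissible.

The hazard ordering makes $v_j/v_i$ nondecreasing on $\{v_i>0\}$ for $i<j$. Therefore $v_j(t)=0$ implies $v_i(t)=0$ for all $i<j$.

In a general model, many grades may be censored at once. To compare it with the sweep, define

$$
Y_j=\pi-\sum_{i>j}v_i,\qquad X_j=-Y_{j-1}=g-\sum_{i<j}v_i .
$$

Then $X_j+Y_j=v_j$, $Y_0=-g$ and $Y_k=\pi$.

**Lemma A.2.** *If the event hazards are ordered, then on $\{v_j>0\}$:*

1. $X_j'\ge h_0-\lambda_jX_j$ *and* $Y_j'\le-h_0-\lambda_jY_j$;
2. $\lambda_jY_j\le h_1$;
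3. $X_j'\ge h_0-\min(\lambda_j,\mu)X_j$ *where* $g>0$;
4. $Y_j'\le-h_0-\max(\lambda_j,\kappa)Y_j$.

*Proof.* We use $f_i\ge\lambda_jv_i$ for $i\le j$ and $f_i\le\lambda_jv_i$ for $i\ge j$. By (3.1),

$$
X_j=\sum_{i\ge j}c_iv_i-\sum_{i<j}(1-c_i)v_i,\qquad X_j'=h_0-\sum_{i\ge j}c_if_i+\sum_{i<j}(1-c_i)f_i .
$$

This gives the first inequality in 1. The second follows from $(X_j+Y_j)'=-\lambda_j(X_j+Y_j)$. For 2,

$$
h_1\ge\lambda_j\sum_{i\le j}(1-c_i)v_i\ge\lambda_jY_j .
$$

Finally, the definitions of $X_j$ and $Y_j$ give

$$
X_j'\ge h_0-\mu g+\lambda_j(g-X_j),\qquad Y_j'\le-h_0-\kappa\pi+\lambda_j(\pi-Y_j).
$$

Both parentheses are nonnegative. This proves 3 when $\lambda_j\ge\mu$ and 4 when $\lambda_j\le\kappa$. The other cases are contained in 1. ∎

*Proof of necessity in Theorem 3.3.* Suppose that a graded model has $k$ levels and $N(S)>k$. Let $T=s_0>s_1>\dots>s_k>0$ be the first endpoints of the sweep. We show by induction that

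$$
Y_{k-n}(s_n)\ge0\qquad(1\le n\le k).
$$

For $n=k$, this contradicts $g(s_k)>0$.

Consider pass $n$, and put $j=k-n+1$ and $t=s_{n-1}$. We have $Y_j(t)\ge y_0$, by $Y_k=\pi$ if $n=1$ and by induction otherwise. Also $v_j(t)>0$, since otherwise $Y_j(t)=-g(t)<0$. So Lemma A.2 applies on $[0,t]$, and part 1 gives $Y_j\ge0$ there. With $\tilde\lambda=\min(\lambda_j,\mu)$, parts 1–3 yield

$$
X_j'\ge h_0-\tilde\lambda X_j,\qquad Y_j'\le-h_0-\tilde\lambda Y_j,\qquad \tilde\lambda Y_j\le h_1 .
$$

Put $\tilde D(u)=\exp\int_u^t\tilde\lambda$ and $\tilde z(u)=\int_u^t h_0/\tilde D$. Integrating, and using $X_j(t)\le g(t)$, we obtain

$$
X_j\le\tilde D\,(g(t)-\tilde z),\qquad Y_j\ge\tilde D\,(y_0+\tilde z),\qquad -\tilde D'\le\min\Big\{\mu\tilde D,\frac{h_1}{y_0+\tilde z}\Big\}.
$$

Define $D$ and $z$ in the same way from the hazard of the pass. Then $(x,y,D,z)$ satisfies these three relations with equality.

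Let $Q=\max_{[0,t]}\tilde D/D\ge1$. Then $\tilde z\ge z/Q$, so $-\tilde D'\le-QD'$. Integrating from $t$ gives $\tilde D\le1+Q(D-1)$. If $Q>1$, the right side is everywhere less than $QD$, contradicting the choice of $Q$. Hence $Q=1$ and $\tilde z\ge z$.

At the end of the pass, $z(s_n)=g(t)$. Therefore $X_j(s_n)\le0$, which is the claim. ∎

*Proof of Corollary 3.4.* In a two-level model, $|f_1v_2-f_2v_1|\le f$. By (A.3) and continuity,

$$
|c_1-c_2|\ge\frac{(\mu-\kappa)g\pi}{h_1+\mu g}>0\quad\text{on }(0,T].
$$

So $c_1-c_2$ has constant sign, and (A.3) shows that the model is graded after relabeling. Thus $N^*(S)\le2$ if and only if $N(S)\le2$. By (A.2), the second pass ends at zero exactly when $\lambda=\mu$ throughout. This is condition (3.3). ∎

### A.4 Sweeping the copula curves

Write $S=S_\theta$. For $t>0$, the ratio $\bar p=\varphi(S)/\varphi(\pi)$ is the average of $p$ over $[0,t]$ with respect to $d\varphi(\pi)$. Hence $S>\pi$. Differentiation gives

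$$
f=h_1\frac{\varphi'(\pi)}{\varphi'(S)},\qquad \mu=h_1\frac{\varphi'(\pi)/\varphi'(S)-1}{S-\pi}.
$$

For both generators, $u|\varphi'(u)|$ is strictly decreasing, so $\mu>\kappa$. By the mean value theorem, $\mu$ is bounded on $(0,T]$. Thus $S$ is admissible, and $N(S)<\infty$ by (A.1).

*Proof of (3.4) for $N$.* For fixed $\varepsilon>0$, the ratio $\varphi(\pi(t-\varepsilon))/\varphi(\pi(t))$ tends to zero uniformly in $t\in[\varepsilon,T]$ as $\theta\to\infty$. So $\bar p\to p$ uniformly.

For Clayton,

$$
(\pi/S)^\theta=\bar p+(1-\bar p)\pi^\theta,\qquad f/h_1=(S/\pi)^{\theta+1}. \tag{A.4}
$$

For Frank, $|\varphi'(u)|=\theta/(e^{\theta u}-1)$. Hence, for some $\tilde p=\bar p(1+o(1))$ uniformly,

$$
e^{-\theta g}=\tilde p+(1-\tilde p)e^{-\theta(1-\pi)},\qquad \frac f{h_1}-1=\frac{e^{\theta g}-1}{1-e^{-\theta\pi}} .
$$

In both cases, $g=O(1/\theta)$ and $\mu=O(\theta)$ uniformly on $(0,T]$. For every $\delta>0$, we also have

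$$
\theta g\to\omega\log(1/p),\qquad \mu g\to h_0\qquad\text{uniformly on }[\delta,T]. \tag{A.5}
$$

Consider a pass other than the first, starting at $t\ge2\delta$. Divide $x$ and $y$ by $g(t)$, and use the backward time $\xi=(t-u)h_0(t)/g(t)$. By (A.5), the coefficients converge to those of

$$
\dot y=1+\min(y,\eta),\qquad \dot x=-1+\min(1,\eta/y)\,x,\qquad (x,y)(0)=(1,0),
$$

where $p=p(t)$ and $\eta=p/(1-p)$. The convergence is uniform in $t$ and in bounded $\xi$. The vector fields are uniformly locally Lipschitz, so the solutions converge in the same sense.

In the limit system, $x=1$ and $y=e^\xi-1$ until $\xi=-\log(1-p)$. Afterward, $\dot y=1/(1-p)$ and $x+y=(1+\eta)(y/\eta)^p$. So $x$ vanishes when $y=\eta p^{-1/(1-p)}$. This happens at $\xi=m(p)$, with slope $-1$.

The pass therefore has length $(m(p(t))+o(1))\,g(t)/h_0(t)$. Over it, the integrand in (3.4) integrates to $(1+o(1))/\theta$. The first pass has length $o(1)$, by Lemma A.1 and $S(T)\to\pi(T)$. By (A.1), at most $1+O(\delta\theta)$ passes start before $2\delta$. Summing over the passes and letting $\delta\to0$ proves the claim. ∎

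*Proof of Theorem 3.5(b).* For Frank, $1/u-\theta/2\le|\varphi'(u)|\le1/u$. Hence

$$
-\log S-\theta/2\le\varphi(S)\le-\log K,
$$

so $S/K\ge e^{-\theta/2}$. Since $\pi/K\to0$, the endpoint of the first pass stays bounded as $T\to\infty$. Now (A.1) bounds $N$.

For Clayton, change the clock so that $\pi=e^{-t}$, and write $p$ for $p_\infty$. As $t\to\infty$, we have $\bar p\to p$. By (A.4), $S/\pi\to A$ and $\mu\to\mu_\infty=(A-p)/(A-1)$. Divide a pass with $y_0=0$ by $\pi(t)$ and put $\xi=t-u$. As above, it converges to the solution of

$$
\dot y=qe^\xi+\lambda y,\qquad \dot x=-qe^\xi+\lambda x,\qquad \lambda=\min(\mu_\infty,pe^\xi/y),
$$

with $(x,y)(0)=(A-1,0)$. Initially, $x=(A-1)e^\xi$ and $y=(A-1)(e^{\mu_\infty\xi}-e^\xi)$. The minimum switches at

$$
\xi_1=\frac{A-1}q\log\frac A{A-p}.
$$

Divide again by $e^{\xi_1}$ and put $\rho=p/\mu_\infty<1$. After the switch,

$$
y=\rho+e^{\xi-\xi_1}-1,\qquad x+y=(\rho A/p)(y/\rho)^p,
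$$

and there is no further switch. So $x$ crosses zero transversally when $y=\rho(A/p)^{1/q}$, that is, at $\xi=\ell$.

The pass lengths therefore tend to $\ell$ as their starting times tend to infinity. The first pass has bounded length, because $\int_{s_1}^T h_0/\pi=\log(S(T)/\pi(T))$ is bounded. By (A.1), boundedly many passes start before any fixed time. Hence $N\sim T/\ell$.

Finally, every $k$-level model satisfies

$$
\int_0^T\frac{h_0}S=\sum_j\int_0^T\frac{v_j}S\,c_j'\le k .
$$

For Clayton, the left side is asymptotic to $qT/A$. ∎

### A.5 Dropping the ordering

Without an ordering, Lemma A.2 is unavailable. We instead charge the events of censored individuals to a budget carried by each level.

**Lemma A.3.** *Let $p\in(0,1)$ and $q=1-p$. There are $L<\infty$ and a bounded function $P\ge0$ on $[0,\infty)$, vanishing on $[L,\infty)$ and with $\int P=m(p)$, such that*

$$
\sum_j c_jf_j\le\sum_j P(v_j)f_j
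$$

*for all numbers $v_j,f_j\ge0$ and $c_j\in[0,1]$ satisfying $\sum_j c_jv_j\le1$ and $\sum_j(c_j-q)f_j\ge0$. The bound on $P$ is locally uniform in $p$.*

*Proof.* Put $\sigma_0=p^{1/q}$, $L=\sigma_0^{-p}/q$ and $\gamma(\sigma)=L(\sigma^p-\sigma)$. On $[\sigma_0,1]$, the function $\gamma$ is concave and decreases from 1 to 0. For $v\le1$, define $\sigma_v$ by $1-\gamma(\sigma_v)=v$. Set

$$
P(v)=\begin{cases}q+p/\sigma_v,&0\le v\le1,\\ 1/v,&1\le v\le1/q,\\ p(L/v)^{1/p}-L/v+q,&1/q\le v\le L,\\ 0,&v\ge L.\end{cases}
$$

The first three pieces integrate to

$$
q-pL(1+\log\sigma_0),\qquad -\log q,\qquad pL(1+\log\sigma_0)+qL-1 .
$$

Their sum is $m(p)$.

Choose $\sigma\in[\sigma_0,1]$ with $1-\gamma(\sigma)=\sum_{j:\,c_j\ge q}c_jv_j$. Since $\sigma\le1$,

$$
\sum_j c_jf_j\le\sum_j\{q+(c_j-q)/\sigma\}f_j .
$$

It suffices to bound each brace by $P(v_j)$. We drop the index. The case $v=0$ is immediate.

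Suppose $c\ge q$. Then $cv\le1-\gamma(\sigma)$, so $v\le1/q$, and the brace is at most

$$
q+\min\Big\{\frac p\sigma,\ \frac{1-\gamma(\sigma)-qv}{v\sigma}\Big\}.
$$

The first entry decreases in $\sigma$. The second increases, because concavity gives $1-\gamma(\sigma)\le-\sigma\gamma'(\sigma)$. So the expression is largest at $\sigma_v$ if $v\le1$, and at $\sigma=1$ otherwise. In both cases its maximum is $P(v)$.

Suppose $c<q$. If $v\le1/q$, the brace is less than $q\le P(v)$. Otherwise use $cv\le\gamma(\sigma)$. With $z=1/\sigma$, the brace is at most $(L/v)(z^q-1)-q(z-1)$. Over $z\ge1$, this is maximized at $z=\max\{1,(L/v)^{1/p}\}$, where it equals $P(v)$. ∎

*Proof of (3.4) for $N^*$.* Since $N^*\le N$, only a lower bound is needed. Take any $k$-level model with curve $S_\theta$. Fix small $\delta,\varepsilon>0$ and cut $[\delta,T]$ into $n$ equal intervals. For such an interval $I=[s,t]$, put $g_I=\max_I g$ and $p_I=\max_I p+2\varepsilon$. By (A.5), for large $\theta$,

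$$
\mu g-\varepsilon f\ge(1-p_I)f\quad\text{on }I.
$$

Call level $j$ *waiting* on $I$ if $c_j(t)\le\varepsilon$. Otherwise call it *spent* if $v_j(s)\le\varepsilon/\theta$, and *active* if not.

At almost every time in $I$, apply Lemma A.3 with parameter $p_I$ to the triples $(v_j/g_I,c_j,f_j)$, using $(L,0,f_j)$ instead for waiting levels. The replacement lowers $\sum c_jf_j=\mu g$ by at most $\varepsilon f$, so the hypotheses hold. Integrating over $I$ gives

$$
\frac{\int_I(\mu g-\varepsilon f)}{g_I\,m(p_I)}\le\#\{\text{levels active on }I\}+B\theta\sum_{j\text{ spent}}\{v_j(s)-v_j(t)\},
$$

where $B$ does not depend on $\theta$, $n$ or small $\varepsilon$.

Now sum over $I$. Each level loses at most $\varepsilon/\theta$ of mass while spent, so the last terms total at most $B\varepsilon k$.

If a level is active on $I=[s,t]$ and on an earlier interval, then $c_j(s)v_j(s)>\varepsilon^2/\theta$. Since $\sum_j c_j(s)v_j(s)=g(s)=O(1/\theta)$, only $O(\varepsilon^{-2})$ levels can do this for each $I$. The right sides therefore total at most

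$$
(1+B\varepsilon)k+O(n\varepsilon^{-2}).
$$

Divide by $\theta$ and use (A.5). Letting $\theta\to\infty$, then $n\to\infty$, then $\varepsilon\to0$, and finally $\delta\to0$ proves the bound. ∎

### A.6 Bounds on the margin time and the IBS

*Proof of (3.6).* Take a graded model. We may suppose that it has exactly $k$ levels, since a partition can be padded with empty intervals. Let $t_j$ be the first zero of $Y_j$, or $T$ if there is none. Then $0=t_0\le\dots\le t_k=T$.

Consider a nonempty interval $[t_{j-1},t_j)$. There $Y_j>0$, and hence $v_j>0$. Also $X_j(t_{j-1})=0$. Let $\lambda=\max(\lambda_j,\kappa)$, and define $x$ and $y$ by the block formulas.

Part 1 of Lemma A.2 gives $X_j\ge0$, and then $X_j\ge x$. Part 4 gives $Y_j\ge y$. Part 2 and $Y_j\le\pi$ give $\lambda y\le h_1$. So $\lambda$ is a block, and $g\ge X_j\ge x$. For $j=k$, part 2 forces $\lambda=\kappa$. This proves "$\ge$".

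Conversely, take a partition with a block on each of its first $k-1$ intervals, and discard the empty ones among them. On the final interval take $\lambda=\kappa$ and $y=\pi$. If the final interval is empty, still keep a last level, with mass $\pi(T)$ at $T$.

Use the construction of Appendix A.2 for the levels $i\ge j$ on $I_j$. Give the levels $i<j$ the value $c_i=1$ and the hazard $\lambda+n$. On a block $[s,t]$, we have $y(u)=O(t-u)$, so

$$
1-c_j(u)=\exp\Big(-\int_s^u h_0/y\Big)\to0\quad\text{as }u\to t.
$$

The pieces therefore join continuously, even when $\lambda$ is not integrable at $t$. The checks in Appendix A.2 show that this is a graded model.

On $I_j$, the difference $S-\pi$ equals $x$ plus the mass of the levels $i<j$. That extra mass has total time integral at most $1/n$. Letting $n\to\infty$ proves "$\le$". ∎

**Lemma A.4.** *Let $\eta=p/(1-p)$. If $v\ge0$ and $v(c)(1-c)^{-\eta}$ is nondecreasing on $[0,1)$, then*

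$$
\Big(\int_0^1v\Big)^2\le M(p)\int_0^1cv^2 .
$$

*Equality holds for the function $v_*$ equal to $(1-c)^\eta/\{\beta(1-\beta)^\eta\}$ on $[0,\beta]$ and to $1/c$ on $[\beta,1]$. The function $M$ is continuous.*

*Proof.* The function $c(1-c)^\eta$ increases up to $c=1-p$ and then decreases. So the left side of (3.5) is positive at $\beta=1-p$, negative at $\beta=1$, and strictly decreasing in between. Its root is unique and continuous in $p$.

The function $1-cv_*$ vanishes on $[\beta,1]$. On $[0,\beta]$, it is first positive and then negative, and by (3.5) it integrates to zero against $(1-c)^\eta$. The monotonicity assumption thus gives $\int v(1-cv_*)\le0$, with equality for $v=v_*$. In particular, $\int cv_*^2=\int v_*=M(p)$. By Cauchy-Schwarz,

$$
\int v\le\int cvv_*\le\Big(M(p)\int cv^2\Big)^{1/2}.\qquad∎
$$

*Proof of the limit in Theorem 3.6.* Put $\psi=bh_0/M(p)$. We claim that, uniformly over $a\le s<t\le T$ as $t-s\to0$,

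$$
J(s,t)=(\psi(s)+o(1))(t-s)^2. \tag{A.6}
$$

In any block, put $v=x+y$ and $c=x/v$. Then $c'=h_0/v$, and $c$ increases from 0 to 1. Regarding $v$ as a function of $c$,

$$
\int_0^1v\,dc=\int_s^t h_0,\qquad \int_0^1cv^2\,dc=\int_s^t xh_0 .
$$

Take $\eta=\max_{[s,t]}h_1/h_0$. The logarithmic time derivative of $v(1-c)^{-\eta}$ is $\eta h_0/y-\lambda\ge0$. Lemma A.4 and uniform continuity give the lower bound in (A.6).

For the upper bound, take $\eta=\min_{[s,t]}h_1/h_0$, with the corresponding $v_*$ and $M$. Put $\alpha=\int_s^t h_0/M$ and define $c(u)$ by $\alpha\int_0^{c(u)}v_*=\int_s^u h_0$. Set

$$
v=\alpha v_*(c),\qquad x=cv,\qquad y=(1-c)v,\qquad \lambda=-v'/v .
$$

These functions satisfy the block formulas. For $c<\beta$, we have $\lambda=\eta h_0/y$. For $c>\beta$, we have $\lambda=h_0/\alpha$ and $\lambda y=h_0(1-c)/c\le\eta h_0$. Hence $\lambda y\le h_1$ throughout. Since $y$ and $\alpha$ are $O(t-s)$, also $\lambda\ge\kappa$ on short intervals. The equality case of Lemma A.4 completes (A.6).

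What remains is the classical allocation argument of high-resolution quantization (see Gray and Neuhoff, 1998). Restricting a block to a subinterval gives a block with no larger $x$ or $y$. So refining a partition cannot increase the sum of the $J$ terms. Also $J_*(s)\ge J(s,T)$.

Given $\varepsilon>0$, refine any partition by a fixed, sufficiently fine mesh of $n$ cells on $[a,T]$. By (A.6) and Cauchy-Schwarz,

$$
\Gamma_k(b)\ge\frac1{k+n}\Big(\int_a^T\sqrt{(\psi-\varepsilon)_+}\Big)^2 .
$$

In the other direction, use the block $\kappa$ on $[0,a]$ and leave the final interval empty. Cut $[a,T]$ into $k-2$ pieces with equal integrals of $\sqrt{\psi+\varepsilon}$. For large $k$, (A.6) gives

$$
\Gamma_k(b)\le\frac1{k-2}\Big(\int_a^T\sqrt{\psi+\varepsilon}\Big)^2 .
$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Corollary 3.7.* We have

$$
e^{\rm margin}(a)=a+\frac{\int_a^T S}{S(a)},\qquad T\cdot\mathrm{IBS}=\int_0^T\{\widehat S^2+(1-2\widehat S)S\}.
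$$

By (A.3), $S/K$ is nonincreasing. This gives the upper bound on the margin time, and it gives $S\le K$.

For the lower bounds, use $S\le K$ on $[0,a]$, where $1-2\widehat S\le0$. On $[a,T]$, apply Theorem 3.6 with $b=1$ or $b=1-2\widehat S$. The nearly optimal models in the preceding proof have $S=K$ on $[0,a]$, so each bound is attained up to $o(1/k)$. ∎
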